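# Output-Feedback Boundary Control of a Hyperbolic–Parabolic System Arising from Slender Timoshenko Beams: A Short Proof by Characteristics

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work is motivated by a theorem of C. Wang and J. Wang on vibration suppression in heated turbine blades. Their plant consists of $2\times2$ hyperbolic PIDEs with $C^1$ coefficients and Volterra couplings, two boundary ODEs, and a heat equation driven by a sinusoidal disturbance. We give a short proof of the theorem under their controllability and observability assumptions, for $H^1$ initial data satisfying the boundary conditions. The observer-based closed loop is well posed, the distal ODE state decays exponentially, and all states are uniformly ultimately bounded. Without the disturbance, the closed loop is exponentially stable. The proof needs no controller kernel equations, no inverse transformation, and no closed-loop Lyapunov functional. Two conclusions of the original statement need correction. The norm must include the temperature. The input, which is always locally square integrable and bounded after a fixed time, is bounded from time zero if and only if three of the initial profiles are Lipschitz.

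## I. Introduction

### A. Motivation

Heat and airflow both make aero-engine blades vibrate. Wang and Wang [1] describe a blade as a slender Timoshenko beam and pass to a general system of transport equations, ODEs, and a heat equation. Their main result, [1, Theorem 3], regulates this system from boundary measurements. Its proof solves kernel equations of mixed type with a Dirac source, inverts the resulting transformation, and estimates five Lyapunov functionals.

Two features of the plant allow a more direct argument. First, the input takes a fixed time to reach the uncontrolled end, and the heat equation is driven only from that end. The effect of the temperature over this time can therefore be predicted. Second, the nonlocal terms at a point $x$ involve only $[0,x]$. A bound at $x=0$ therefore spreads across the domain by Gronwall's inequality in $x$.

### B. Boundary control of beams

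Backstepping designs were given for slender Timoshenko beams in [2] and for hyperbolic systems with nonlocal terms in [3]. The plant of [1] adds thermal dynamics, and multi-link manipulators made of slender beams are treated in [4]. We know of no proof of [1, Theorem 3] other than the original one.

### C. Control of coupled hyperbolic–parabolic PDEs

The transformation in [1] follows [5], where the kernel equations inherit the mixed type of the plant. A multi-step design for another class of mixed systems is given in [6].

Our argument draws on a different line of work. The link between backstepping and prediction appears in [7]. Strecker and Aamo [8] control hyperbolic systems by predicting along characteristics, and recover backstepping in the linear case. The closest work is that of Strecker, Aamo, and Cantoni [9], who combine prediction with an exchange of the roles of $x$ and $t$ for hyperbolic PDE–ODE systems. We borrow both ideas. The exchange is also classical in controllability theory [10]. Identity (11) below is an instance of the familiar principle that singularities travel only along their own characteristic family [11]. The observer, its kernel equations, and the absorption of the input ODE into a dynamic boundary condition come from [1].

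### D. Main Contribution

1) In contrast to [1], we obtain the controller gains from the open-loop solution and the Riesz representation theorem. The controller keeps its form, but the mixed kernel system and its inverse disappear.

2) In place of the Lyapunov analysis of [1], one Gronwall estimate and one differential identity give the $H^1$ bounds for both the plant and the observer error. The decay rates are explicit, and the gain $\acute c_1$ need only be positive.

3) Compared with [8], [9], the argument covers Volterra couplings, the heat equation, an input ODE, and an observer that measures at the uncontrolled end.

4) For compatible $H^1$ data, we determine exactly when the input is bounded. Remark 3 lists the places where our statement differs from [1, Theorem 3] and shows that each change is necessary.

### E. Organization

Section II states the problem and three basic lemmas. Section III treats state feedback and Section IV the observer. Section V proves the main theorem, and Section VI concludes. The remaining proofs are in the Appendix.

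### F. Notation

- The norms of $L^2(0,1)$ and $L^\infty(0,1)$ are $\|\cdot\|$ and $|\cdot|_\infty$. The largest real part of an eigenvalue of a matrix $S$ is $\mathrm s(S)$.
- We put $\partial_1=\varepsilon_1\partial_t+\partial_x$, $\partial_2=\varepsilon_2\partial_t-\partial_x$, and $\theta_i=\varepsilon_i/(\varepsilon_1+\varepsilon_2)$. Thus $\partial_x=\theta_2\partial_1-\theta_1\partial_2$.
- The relation $f\lesssim g$ means $|f|\le cg$ almost everywhere. The constant $c$ depends only on the coefficients, the gains, the chosen rate $\omega$, and the time horizon if one is fixed.
- An *envelope* is a function $\rho(t)=\alpha e^{-\omega t}+\gamma$ with $\alpha,\gamma\ge0$. Once $\rho$ is chosen, $f\approx g$ means $f-g\lesssim\rho$.

We use two facts without further comment. A bounded time shift changes an envelope by at most a constant factor. If $\dot Y\approx SY$, $\mathrm s(S)<-\omega$, and $Y(0)\lesssim\rho(0)$, then $Y\lesssim\rho$ by variation of constants.

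## II. Problem Formulation

### A. Model

The plant of [1] is

$$\dot z=c_0z+\bar c_1\xi(1,t)+U,\tag{1}$$

$$\partial_1\eta=F_1,\qquad \partial_2\xi=F_2,\tag{2}$$

$$\xi(1,t)=-q_1\eta(1,t)+q_0z,\qquad \eta(0,t)=\xi(0,t)+CX,\tag{3}$$

$$\dot X=AX+B\xi(0,t),\qquad \dot d=A_dd,\tag{4}$$

$$u_t=\kappa_0u_{xx},\qquad u(0,t)=qd+pX,\qquad u(1,t)=0,\tag{5}$$

for $0<x<1$ and $t>0$. The constants $\bar c_1$ and $p$ are called $c_1$ and $\acute p_2$ in [1]. The state is

$$w=(z,\eta,\xi,u,X,d)\in\mathcal H=\mathbb R\times H^1(0,1)^3\times\mathbb R^n\times\mathbb R^m.$$

The sources $F_i=F_i[w]$ are

$$\begin{aligned}
F_i&=\mathcal V_i[\eta,\xi]+g_i(x)\xi(0,t)+E_i,\\
\mathcal V_1[\eta,\xi]&=c_1(x)\xi+\int_0^x\big(f_{11}(x,y)\eta(y,t)+f_{12}(x,y)\xi(y,t)\big)dy,\\
\mathcal V_2[\eta,\xi]&=c_2(x)\eta+\int_0^x\big(f_{21}(x,y)\eta(y,t)+f_{22}(x,y)\xi(y,t)\big)dy,\\
E_i&=D_i(x)X+G_i(x)d+\mu_i(x)u+\int_0^xf_{i3}(x,y)u(y,t)\,dy.
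\end{aligned}\tag{6}$$

All coefficient functions are $C^1$ up to the boundary, $\varepsilon_1,\varepsilon_2,\kappa_0>0$, and $q_0q_1\ne0$. We keep the two assumptions of [1].

**Assumption 1.** The matrix $A_d$ is diagonalizable and its eigenvalues lie on the imaginary axis. Hence $\bar D_d=\sup_t|d(t)|$ is finite.

**Assumption 2.** The pair $(A,B)$ is controllable, while $(A,C)$ and $(A_d,q)$ are observable.

**Definition 1.** A *solution* is a function $w\in L^\infty_{\rm loc}([0,\infty);\mathcal H)$ that satisfies the equations in distributions, together with the boundary and initial conditions. Initial data are *compatible* if they satisfy the boundary conditions.

For a solution, $\eta_t$, $\xi_t$, and $u_t$ are locally bounded in $H^{-1}(0,1)$. By interpolation, $\eta,\xi,u$ are continuous in $(x,t)$, so compatibility is necessary for existence. Moreover, $\eta_x$ and $\xi_x$ solve transport equations with sources $F_{i,x}\in L^2_{\rm loc}$. They therefore have $L^2_{\rm loc}$ traces at $x=0$ and $x=1$, and (2) holds there as well.

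### B. Reformulation

Replace $z$ by $\zeta=\xi(1,t)=q_0z-q_1\eta(1,t)$. This is a bounded invertible change of coordinates in $\mathcal H$. Equation (1) becomes

$$\dot\zeta=V,\qquad V=q_0\big(c_0z+\bar c_1\xi(1,t)+U\big)+\frac{q_1}{\varepsilon_1}\big(\eta_x(1,t)-F_1(1,t)\big).\tag{7}$$

Solutions with input $U\in L^2_{\rm loc}$ correspond exactly to solutions with input $V\in L^2_{\rm loc}$. In the new coordinates there is no reflection at $x=1$.

### C. Generalization

The reformulated plant and the observer error both have the form

$$\begin{gathered}
\partial_1\eta=F_1,\quad \partial_2\xi=F_2,\quad u_t=\kappa_0u_{xx},\quad \dot Z=\mathcal Aw+f(t),\\
\eta(0,t)=r_0\xi(0,t)+a_0Z,\quad \xi(1,t)=r_1\eta(1,t)+a_1Z,\\
u(0,t)=a_2Z,\quad u(1,t)=0.
\end{gathered}\tag{8}$$

Here $Z$ collects the finite-dimensional components of $w$, the $a_j$ are row vectors, and $r_0r_1=0$. The linear map $\mathcal A$ is bounded on $\mathcal H$, $f\in L^2_{\rm loc}$, and the $F_i$ have the form (6).

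We recall the standard estimate for the heat equation with compatible $H^1$ data and boundary value $b=u(0,\cdot)\in H^1(0,T)$. The function $v=u-(1-x)b$ solves $v_t=\kappa_0v_{xx}-(1-x)\dot b$ and lies in $C([0,T];H_0^1)\cap L^2(0,T;H^2)$. Multiplying by $-2v_{xx}$ gives, for every $\epsilon>0$,

$$\frac{d}{dt}\|v_x\|^2+(2\kappa_0-\epsilon)\|v_{xx}\|^2\le\dot b^2/\epsilon.\tag{9}$$

Since $v_x$ has mean zero, $\pi\|v_x\|\le\|v_{xx}\|$ and $|v_x|_\infty\le\|v_{xx}\|$.

**Lemma 1.** For compatible data, (8) has a unique solution. It is continuous in $\mathcal H$, has $u\in L^2_{\rm loc}([0,\infty);H^2)$, and satisfies, for each $T$,

$$\sup_{t\le T}\|w(t)\|_{\mathcal H}\lesssim\|w(0)\|_{\mathcal H}+\|f\|_{L^2(0,T)}.\tag{10}$$

*Proof.* See Appendix A. ∎

The next lemma carries a bound from $x=0$ across the domain.

**Lemma 2.** Let $\eta,\xi,e_1,e_2$ be continuous on $[0,1]\times[0,\infty)$, with

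$$\partial_1\eta=\mathcal V_1[\eta,\xi]+e_1,\qquad \partial_2\xi=\mathcal V_2[\eta,\xi]+e_2.$$

Suppose that $e_1,e_2,\eta(0,t),\xi(0,t)\lesssim\rho$ for an envelope $\rho$, and that $\eta,\xi\lesssim\rho$ for $t\le\varepsilon_1$. Then $\eta,\xi\lesssim\rho$ for all $t$.

*Proof.* We may assume $\rho>0$. For $T>\varepsilon_1+\varepsilon_2$, let $m(x)$ be the maximum of $(|\eta|+|\xi|)/\rho$ on the trapezoid

$$\{(y,t):0\le y\le x,\ \ \varepsilon_1y\le t\le T-\varepsilon_2y\}.$$

From any of its points, both characteristics and the horizontal segment reach $y=0$ without leaving it. Integrating along the characteristics gives $m(x)\lesssim1+\int_0^xm(y)\,dy$, with a constant independent of $T$. Apply Gronwall's inequality and let $T\to\infty$. ∎

The derivatives are handled by an identity. Put $R_1=F_1-c_1\xi$ and $R_2=F_2-c_2\eta$. Differentiate (2) in $x$. In the coupling terms $c_1\xi_x$ and $c_2\eta_x$, substitute

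$$\xi_x=\theta_2\partial_1\xi-\theta_1F_2,\qquad \eta_x=\theta_2F_1-\theta_1\partial_2\eta.$$

This gives, in distributions,

$$\begin{aligned}
\partial_1(\eta_x-\theta_2c_1\xi)&=H_1:=R_{1,x}+\theta_1(c_1'\xi-c_1F_2),\\
\partial_2(\xi_x+\theta_1c_2\eta)&=H_2:=R_{2,x}+\theta_2(c_2'\eta+c_2F_1).
\end{aligned}\tag{11}$$

The right sides contain no derivative of $\eta$ or $\xi$.

**Lemma 3.** Let $\rho$ be an envelope with $0<\omega<\kappa_0\pi^2$, and let $w$ solve (8) with $\|w(0)\|_{\mathcal H}\lesssim\rho(0)$.

1) If $b,\dot b\lesssim\rho$, where $b=u(0,\cdot)$, then
$$\|u(\cdot,t)\|_{H^1}+\int_t^{t+1}|u_x(\cdot,s)|_\infty\,ds\lesssim\rho(t).$$

2) If also $\eta,\xi,X,d\lesssim\rho$, then $\varepsilon_1\eta_t\approx-\eta_x$ and $\varepsilon_2\xi_t\approx\xi_x$, including at $x=0,1$. On almost every characteristic of $\partial_1$, endpoints included, any two values of $\eta_x$ differ by $\lesssim\rho$. The same holds for $\xi_x$ on the characteristics of $\partial_2$.

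*Proof.* 1) Choose $\epsilon$ with $(2\kappa_0-\epsilon)\pi^2>2\omega$. Then (9) gives $\|v_x\|\lesssim\rho$. Integrating (9) over $[t,t+1]$ gives $\int_t^{t+1}\|v_{xx}\|^2\lesssim\rho^2$.

2) We have $F_i\lesssim\rho$ and $H_i\lesssim\rho+|u_x|_\infty$. The first assertion now follows from (2). For the others, integrate (11) along characteristics and use part 1). ∎

## III. State-Feedback Control

### A. State-Feedback Control Design

Choose $K$ such that $A+BK$ is Hurwitz, and any $\acute c_1>0$. Put

$$\sigma(t)=\xi(0,t)-KX(t),\qquad\text{so that}\qquad \dot X=(A+BK)X+B\sigma.$$

**Lemma 4.** There is a functional

$$\Lambda w=l_1\xi(1)+l_2\eta(1)+l_3X+l_4d+l_5\xi(0)+\int_0^1(l_6\xi+l_7\eta+l_8u+l_9u_y)\,dy,\tag{12}$$

with $l_6,\dots,l_9\in L^2(0,1)$, such that every solution of the plant with $V\in L^2_{\rm loc}$ satisfies

$$\dot\sigma(t+\varepsilon_2)+\acute c_1\sigma(t+\varepsilon_2)=V(t)+\Lambda w(t)\quad\text{for a.e. }t>0.\tag{13}$$

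*Proof.* See Appendix B. ∎

Fix any such functional and impose $V=-\Lambda w$. Solving (7) for $U$ and eliminating $z$ by (3) gives the controller

$$\begin{aligned}
\mathcal Kw={}&n_1\xi(1,t)+n_2\eta(1,t)+n_3X+n_4d+n_5\xi(0,t)+n_6\eta_x(1,t)\\
&+\int_0^1(N_7\xi+N_8\eta+N_9u+N_{10}u_y)\,dy,
\end{aligned}\tag{14}$$

where $n_6=-q_1/(q_0\varepsilon_1)$ and $N_j\in L^2(0,1)$. Every term except $n_6\eta_x(1,t)$ is a bounded functional on $\mathcal H$.

**Remark 1.** This is the controller designed in [1]. There, a transformed state $\beta$ is required to satisfy $\varepsilon_2\beta_t=\beta_x$ and $\beta(0,t)=\sigma(t)$. These conditions force $\beta(1,t)=\sigma(t+\varepsilon_2)$. By (13), the target boundary condition $\beta_t(1,t)=-\acute c_1\beta(1,t)$ is then equivalent to $V=-\Lambda w$. The printed kernel formulas contain misprints, such as repeated terms in the equation for $\gamma$, so we identify that controller by its target system.

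### B. Result of the state-feedback control

We allow an input error $\delta$, which will later come from the observer. State feedback is the case $\delta=0$. Put

$$\omega_c=\min\{\acute c_1,\ -\mathrm s(A+BK),\ \kappa_0\pi^2\}.$$

**Theorem 1.** Let $0<\omega<\omega_c$ and let $w(0)\in\mathcal H$ be compatible. Apply $U=\mathcal Kw+\delta$, where $\|\delta\|_{L^2(0,\varepsilon_1)}\le\Delta$ and $|\delta(t)|\le\Delta e^{-\omega t}$ for a.e. $t>\varepsilon_1$. Put

$$\rho_0=(\|w(0)\|_{\mathcal H}+\Delta)e^{-\omega t},\qquad \rho=\rho_0+\bar D_d.$$

The closed loop has the following properties:

1) It has a unique solution, which is continuous in $\mathcal H$.

2) We have $X,\dot X\lesssim\rho_0$ and $\|w(t)\|_{\mathcal H}\lesssim\rho$.

3) With respect to $\rho$,
$$\eta_x(1,t)\approx\begin{cases}\eta_x(1-t/\varepsilon_1,0),&0<t<\varepsilon_1,\\ -\frac{\varepsilon_1}{\varepsilon_2}\,\xi_x\big((t-\varepsilon_1)/\varepsilon_2,0\big),&\varepsilon_1<t<\varepsilon_1+\varepsilon_2,\\ -\varepsilon_1q_0\,\delta(t-\varepsilon_1-\varepsilon_2),&t>\varepsilon_1+\varepsilon_2.\end{cases}$$

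*Proof.* See Appendix C. ∎

## IV. State Observer

### A. Observer design

The measurements are $\xi(0,t)$, $CX(t)$, and $u(0,t)$. With $\tilde w=\hat w-w$, the observer of [1] is

$$\begin{aligned}
&\dot{\hat z}=c_0\hat z+\bar c_1\hat\xi(1,t)+U-\Gamma^z\tilde\xi(0,t),\\
&\partial_1\hat\eta=F_1[\hat w]-\Gamma^\eta(x)\tilde\xi(0,t),\qquad \partial_2\hat\xi=F_2[\hat w]-\Gamma^\xi(x)\tilde\xi(0,t),\\
&\hat\xi(1,t)=-q_1\hat\eta(1,t)+q_0\hat z,\qquad \hat\eta(0,t)=\xi(0,t)+CX,\\
&\dot{\hat X}=A\hat X+B\xi(0,t)-L_xC\tilde X,\qquad \dot{\hat d}=A_d\hat d-L_d\tilde u(0,t),\\
&\hat u_t=\kappa_0\hat u_{xx},\qquad \hat u(0,t)=q\hat d+p\hat X,\qquad \hat u(1,t)=0.
\end{aligned}\tag{15}$$

Choose $L_x,L_d$ such that $A-L_xC$ and $A_d-L_dq$ are Hurwitz, and choose $L_z>c_0$. On $\mathcal D=\{0\le y\le x\le1\}$, consider

$$\begin{aligned}
\phi_x-\tfrac{\varepsilon_1}{\varepsilon_2}\phi_y&=W_1,&\phi(x,x)&=\theta_2c_1(x),\\
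-\psi_x-\psi_y&=W_2,&\psi(1,y)&=q_0M(y)-q_1\phi(1,y),\\
-M'(y)&=\varepsilon_2\big(c_0M(y)+\bar c_1\psi(1,y)\big),\quad&M(1)&=\varepsilon_2(\bar c_1+L_z/q_0),
\end{aligned}\tag{16}$$

where

$$\begin{aligned}
W_1&=f_{12}(x,y)+c_1(x)\psi(x,y)+\int_y^x\big(f_{11}(x,s)\phi(s,y)+f_{12}(x,s)\psi(s,y)\big)ds,\\
W_2&=f_{22}(x,y)+c_2(x)\phi(x,y)+\int_y^x\big(f_{21}(x,s)\phi(s,y)+f_{22}(x,s)\psi(s,y)\big)ds.
\end{aligned}$$

These purely hyperbolic equations are those of [1], with the orientation of the triangle and the index in $\phi(x,x)$ corrected.

**Lemma 5.** System (16) has a unique solution with $\phi,\psi\in C^1(\mathcal D)$ and $M\in C^1[0,1]$.

*Proof.* See Appendix D. ∎

The observer gains are

$$\Gamma^z=\frac{M(0)}{\varepsilon_2},\qquad \Gamma^\eta=g_1+\frac{\varepsilon_1}{\varepsilon_2}\phi(\cdot,0),\qquad \Gamma^\xi=g_2+\psi(\cdot,0).\tag{17}$$

### B. Stability of the Observer Error System

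Subtracting (1)–(5) from (15) cancels $U$. The resulting error system has the form (8), with $f=0$, with $\tilde\eta(0,t)=0$, and with $g_1,g_2$ replaced by $g_1-\Gamma^\eta$, $g_2-\Gamma^\xi$. Put

$$\omega_e=\min\{L_z-c_0,\ -\mathrm s(A-L_xC),\ -\mathrm s(A_d-L_dq),\ \kappa_0\pi^2\}.$$

**Theorem 2.** Let $0<\omega<\omega_e$, let $\tilde w(0)\in\mathcal H$ be compatible, and put $\rho_e=\|\tilde w(0)\|_{\mathcal H}e^{-\omega t}$. The error system has the following properties:

1) It has a unique solution, which is continuous in $\mathcal H$.

2) We have $\|\tilde w(t)\|_{\mathcal H}\lesssim\rho_e$.

3) With respect to $\rho_e$, we have $\tilde\eta_x(1,t)\approx\tilde\eta_x(1-t/\varepsilon_1,0)$ for $t<\varepsilon_1$, and $\tilde\eta_x(1,t)\approx0$ for $t>\varepsilon_1$.

*Proof.* See Appendix E. ∎

## V. Output-Feedback Closed-Loop System

As in [1], every signal in (14) except the measured $\xi(0,t)$ is replaced by its estimate:

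$$U_{of}=\mathcal K\hat w-n_5\tilde\xi(0,t).\tag{18}$$

Put $T_*=2\varepsilon_1+\varepsilon_2$ and

$$\Omega_a=|z|^2+\|\eta\|_{H^1}^2+\|\xi\|_{H^1}^2+\|u\|_{H^1}^2+|X|^2+\|\hat w\|_{\mathcal H}^2.$$

**Theorem 3.** Let Assumptions 1 and 2 hold, choose the gains as above, and let $0<\omega<\min\{\omega_c,\omega_e\}$. There is $\Upsilon_a>0$ such that, for all compatible data $(w(0),\hat w(0))\in\mathcal H^2$, the closed loop (1)–(5), (15), (18) has the following properties:

1) It has a unique solution. The solution is continuous and bounded in $\mathcal H^2$ on $[0,\infty)$, and $X,\hat X\in H^1([0,\infty);\mathbb R^n)$.

2) For all $t\ge0$,
$$|X(t)|^2\le\Upsilon_a\big(\Omega_a(0)+|d(0)|^2\big)e^{-2\omega t},\tag{19}$$
$$\Omega_a(t)\le\Upsilon_a\big(\Omega_a(0)e^{-2\omega t}+\bar D_d^2\big).\tag{20}$$
In particular, the closed loop is exponentially stable when $\bar D_d=0$.

3) The input is well defined in $L^2_{\rm loc}$ and satisfies
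$$\int_0^{T_*}U_{of}^2\,dt\le\Upsilon_a\big(\Omega_a(0)+\bar D_d^2\big),$$
$$U_{of}(t)^2\le\Upsilon_a\big(\Omega_a(0)e^{-2\omega t}+\bar D_d^2\big)\quad\text{for a.e. }t>T_*.$$
It belongs to $L^\infty(0,\infty)$ if and only if $\eta(\cdot,0)$, $\hat\eta(\cdot,0)$, and $\xi(\cdot,0)$ are Lipschitz.

*Proof.* We have $U_{of}=\mathcal Kw+\delta$, where $\delta$ is $n_6\tilde\eta_x(1,t)$ plus a bounded functional of $\tilde w(t)$. In the variables $(\tilde w,w)$, the closed loop is therefore a cascade. Theorem 2 determines $\tilde w$ and shows that $\delta$ meets the hypothesis of Theorem 1 with $\Delta\lesssim\|\tilde w(0)\|_{\mathcal H}$. Theorem 1 then determines $w$, and $\hat w=w+\tilde w$.

*1) and 2):* Both $\|w(0)\|_{\mathcal H}^2$ and $\|\tilde w(0)\|_{\mathcal H}^2$ are $\lesssim\Omega_a(0)+|d(0)|^2$. Since $|d(0)|\le\bar D_d$, Theorems 1 and 2 give (19) and (20). The functions $X$, $\tilde X$, and their derivatives decay exponentially, so $X,\hat X\in H^1$.

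*3):* Use the envelope $\Omega_a(0)^{1/2}e^{-\omega t}+\bar D_d$. By (20),

$$U_{of}\approx n_6\big(\eta_x(1,t)+\tilde\eta_x(1,t)\big).$$

Insert Property 3 of Theorems 1 and 2, and use $-\varepsilon_1q_0n_6=q_1$:

$$\frac{U_{of}(t)}{n_6}\approx\begin{cases}\hat\eta_x(1-t/\varepsilon_1,0),&0<t<\varepsilon_1,\\ -\frac{\varepsilon_1}{\varepsilon_2}\,\xi_x\big((t-\varepsilon_1)/\varepsilon_2,0\big),&\varepsilon_1<t<\varepsilon_1+\varepsilon_2,\\ q_1\tilde\eta_x\big((T_*-t)/\varepsilon_1,0\big),&\varepsilon_1+\varepsilon_2<t<T_*,\\ 0,&t>T_*.\end{cases}\tag{21}$$

Both estimates follow. Since $q_1n_6\ne0$, the input is essentially bounded exactly when $\hat\eta_x(\cdot,0)$, $\xi_x(\cdot,0)$, and $\tilde\eta_x(\cdot,0)$ are. This is the stated Lipschitz condition. ∎

**Remark 2.** The Lipschitz condition holds, for example, for $H^2$ data. It plays no role in Properties 1 and 2.

**Remark 3.** Theorem 3 differs from the wording of [1, Theorem 3] in three places. Each change is necessary.

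- *Compatibility.* It is not stated in [1], but without it no solution of the asserted class exists (Section II-A).
- *The norm.* The printed $\Omega_a$ omits $u$ and $\hat u$. Take $\mu_1=1$, $f_{13}=0$, $u(x,0)=\hat u(x,0)=\sin\pi x$, and all other data zero. The printed $\Omega_a(0)$ and $\bar D_d$ then vanish, yet $\varepsilon_1\eta_t(x,0)=\sin\pi x$. Thus (20) fails unless the temperature is included.
- *The input.* It is asserted in [1] to be bounded for all $H^1$ data. Take $\eta(x,0)=\hat\eta(x,0)=x^{3/4}(1-x)$ and all other data zero. These data are compatible and lie in $H^1$. By (21), $|U_{of}|$ grows like $(\varepsilon_1-t)^{-1/4}$ as $t\uparrow\varepsilon_1$. The assertion is therefore false in the pointwise sense, and Property 3 is its sharp replacement.

## VI. Conclusion

We proved the output-feedback theorem of [1], with the necessary corrections of Remark 3, by following characteristics. Prediction over one transport time gives the controller. Gronwall's inequality in space carries decay from the uncontrolled boundary into the domain. Identity (11) gives the $H^1$ estimates and describes the initial transient of the input.

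## Appendix

### A. Proof of Lemma 1

Fix $T$. Consider $\varepsilon\varphi_t\pm\varphi_x=F$ with $F\in L^2(0,T;H^1)$, inflow value $h\in H^1(0,T)$, and compatible $H^1$ initial data. Integration along characteristics gives a unique solution. Its derivative $\varphi_x$ solves the same equation with source $F_x$ and inflow value $\pm(F-\varepsilon\dot h)$. Hence $\varphi\in C([0,T];H^1)$ and, with $\varphi_{\rm out}$ the outflow value,

$$\|\varphi(\cdot,t)\|_{H^1}^2+\|\varphi_{\rm out}\|_{H^1(0,t)}^2\lesssim\|\varphi(\cdot,0)\|_{H^1}^2+\|h\|_{H^1(0,t)}^2+\int_0^t\|F\|_{H^1}^2ds.\tag{A.1}$$

Let $w_0$ be the initial state. Given $w\in L^\infty(0,T;\mathcal H)$, define $w^+$ as follows. Put $Z^+(t)=Z_0+\int_0^t(\mathcal Aw+f)\,ds$. Solve the three PDEs in (8) for $\eta^+,\xi^+,u^+$, with initial data from $w_0$, sources $F_i[w]$, and the boundary conditions imposed on $w^+$. Since $r_0r_1=0$, they can be solved one after another.

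The maps $w\mapsto F_i[w]$ are bounded from $\mathcal H$ to $H^1$. By (9) and (A.1), $w^+$ is continuous in $\mathcal H$ and

$$\|w^+(t)\|_{\mathcal H}^2\le c\Big(\|w_0\|_{\mathcal H}^2+\int_0^t\big(\|w\|_{\mathcal H}^2+|f|^2\big)ds\Big).$$

Applied to differences, this shows that the $k$th iterate of $w\mapsto w^+$ has Lipschitz constant at most $((cT)^k/k!)^{1/2}$. The iteration therefore converges to a unique fixed point. The fixed points are exactly the solutions, and Gronwall's inequality gives (10). ∎

### B. Proof of Lemma 4

*Step 1: Finite propagation.* Let $\mathcal T=\{(x,t):x\ge0,\ 0\le t\le\varepsilon_2(1-x)\}$, and let $\ell$ be its slanted side. We claim that $\eta,\xi$ on $\mathcal T$, and $X,d,u$ for $t\le\varepsilon_2$, do not depend on $V$.

By linearity, it suffices to show that they vanish when $w_0=0$. Start the iteration of Appendix A from zero, and suppose they vanish for one iterate. Then $F_i=0$ on $\mathcal T$, because the integrals in (6) run over $[0,x]$. Also $X^+,d^+,u^+$ vanish for $t\le\varepsilon_2$. Backward characteristics from $\mathcal T$ stay in $\mathcal T$, so first $\xi^+$ and then $\eta^+$ vanish there. Passing to the limit proves the claim.

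*Step 2: Prediction.* Put $Q=\xi_x+\theta_1c_2\eta$ and $J=F_2-\theta_1c_2\eta$. Then $\varepsilon_2\xi_t=Q+J$, and $\partial_2Q=H_2$ by (11). Integrate the latter equation from $(1,t)$ to $(0,t+\varepsilon_2)$, and use $\xi_t(1,t)=V(t)$. For a.e. $t$, this gives

$$\begin{aligned}
(\dot\sigma+\acute c_1\sigma)(t+\varepsilon_2)-V(t)={}&\frac1{\varepsilon_2}\Big[J(0,t+\varepsilon_2)-J(1,t)+\int_0^1H_2\big(x,t+\varepsilon_2(1-x)\big)dx\Big]\\
&+(\acute c_1-KB)\xi(0,t+\varepsilon_2)-K(A+\acute c_1I)X(t+\varepsilon_2).
\end{aligned}\tag{B.1}$$

The right side is defined for every $t$, because $u\in L^2_{\rm loc}(H^2)$. By Step 1 and time invariance, it is a linear function of $w(t)$ alone. Call it $\Lambda w(t)$. This proves (13).

*Step 3: Form of $\Lambda$.* Put

$$|w|_*^2=\xi(1)^2+\eta(1)^2+\xi(0)^2+|X|^2+|d|^2+\|\xi\|^2+\|\eta\|^2+\|u\|_{H^1}^2.$$

It suffices to show that $\Lambda w_0\lesssim|w_0|_*$ for compatible $w_0$. The Hahn–Banach and Riesz theorems in $\mathbb R^{3+n+m}\times L^2(0,1)^4$ then give (12).

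Evaluate (B.1) at $t=0$ on the solution with $V=0$, for which $\xi(1,t)$ is constant. For $\lambda\ge1$, let

$$\mathcal E=\varepsilon_1\|\eta\|^2+\lambda\varepsilon_2\|\xi\|^2+|X|^2+|d|^2+\|v_x\|^2.$$

The quantities $\|F_i\|$, $\eta(0,t)$, $\dot X$, and $\dot b$ are $\lesssim\mathcal E^{1/2}+|\xi(0,t)|$, uniformly in $\lambda$. The $\xi$ equation contributes $-\lambda\xi(0,t)^2$ to $\dot{\mathcal E}$. For a fixed large $\lambda$, Young's inequality and (9) therefore give

$$\dot{\mathcal E}+\xi(0,t)^2+\kappa_0\|v_{xx}\|^2\le c\big(\mathcal E+\xi(1,0)^2\big).$$

On $[0,\varepsilon_2]$, it follows that $|w_0|_*$ bounds $\sup\mathcal E^{1/2}$ and the $L^2$ norms in time of $\xi(0,t)$, $\eta(0,t)$, $|u_x|_\infty$, and $\|F_1\|$, up to a constant.

The characteristics of $\partial_1$ cross $\ell$ transversally. Integrating along them gives

$$\|\eta\|_{L^2(\ell)}\lesssim\|\eta(\cdot,0)\|+\|\eta(0,\cdot)\|_{L^2(0,\varepsilon_2)}+\|F_1\|_{L^2(\mathcal T)}\lesssim|w_0|_*.$$

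By (6), $\|F_2\|_{L^2(\ell)}\lesssim|w_0|_*$. Integrating $\partial_2\xi=F_2$ along $\ell$ gives $\sup_\ell|\xi|\lesssim|w_0|_*$, and hence $\|H_2\|_{L^2(\ell)}\lesssim|w_0|_*$. Finally, $J(1,0)\lesssim|w_0|_*$, and $J(0,\varepsilon_2)$ is a linear combination of $\xi(0,\varepsilon_2)$, $X(\varepsilon_2)$, and $d(\varepsilon_2)$. This bounds every term of (B.1). ∎

### C. Proof of Theorem 1

*1):* By (7), the closed loop is the reformulated plant with $\dot\zeta=-\Lambda w+q_0\delta$. It has the form (8), so Lemma 1 applies. In particular, $\|w(t)\|_{\mathcal H}\lesssim\rho_0$ on every fixed bounded interval.

*2):* By (13),

$$\dot\sigma(t)+\acute c_1\sigma(t)=q_0\delta(t-\varepsilon_2),\qquad t>\varepsilon_2.\tag{C.1}$$

Hence $\sigma\lesssim\rho_0$. Since $\dot X=(A+BK)X+B\sigma$, we get $X,\dot X,\xi(0,t),\eta(0,t)\lesssim\rho_0$. Also $d,\dot d\lesssim\bar D_d$, so part 1) of Lemma 3 gives $\|u\|_{H^1}\lesssim\rho$. Lemma 2, with $e_i=g_i\xi(0,t)+E_i$, gives $\eta,\xi\lesssim\rho$. Then $z\lesssim\rho$ by (3).

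Part 2) of Lemma 3 now applies. With (3) and (C.1), it yields

$$-\frac{\eta_x(0,t)}{\varepsilon_1}\approx\frac{\xi_x(0,t)}{\varepsilon_2}\approx\xi_t(0,t)\approx\begin{cases}\xi_x(t/\varepsilon_2,0)/\varepsilon_2,&t<\varepsilon_2,\\ q_0\delta(t-\varepsilon_2),&t>\varepsilon_2.\end{cases}\tag{C.2}$$

These quantities are $\lesssim\rho$ for $t>\varepsilon_1+\varepsilon_2$. Following characteristics to $x=0$ gives $\eta_x,\xi_x\lesssim\rho$ for $t>2\varepsilon_1+\varepsilon_2$. Earlier times are covered by (10). By continuity, $\|w(t)\|_{\mathcal H}\lesssim\rho$ holds at every $t$.

*3):* Follow the characteristic of $\partial_1$ backward from $(1,t)$. For $t<\varepsilon_1$, it ends at $(1-t/\varepsilon_1,0)$. For $t>\varepsilon_1$, it ends at $(0,t-\varepsilon_1)$, where (C.2) applies. ∎

### D. Proof of Lemma 5

Put $y_1=\theta_1x+\theta_2y$ and $y_2=1-x+y$. Along characteristics, (16) is equivalent to

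$$\begin{aligned}
\phi(x,y)&=\theta_2c_1(y_1)+\frac{\varepsilon_2}{\varepsilon_1}\int_y^{y_1}W_1\Big(x-\frac{\varepsilon_2}{\varepsilon_1}(s-y),s\Big)ds,\\
M(y)&=\varepsilon_2(\bar c_1+L_z/q_0)+\varepsilon_2\int_y^1\big(c_0M(s)+\bar c_1\psi(1,s)\big)ds,\\
\psi(x,y)&=q_0M(y_2)-q_1\phi(1,y_2)+\int_y^{y_2}W_2(x+s-y,s)\,ds.
\end{aligned}$$

Substitute the first two formulas into the boundary terms of the third. The right sides then define an affine map on $C^1$ triples $(\phi,\psi,M)$. Its linear part consists of integrals over subintervals of $[y,1]$.

Let $m_0(y)$ and $m_1(y)$ be the maxima of a triple and of its first derivatives over points whose last argument is at least $y$. The image under the linear part satisfies

$$m_0^+(y)\lesssim\int_y^1m_0(s)\,ds,\qquad m_1^+(y)\lesssim m_0(y)+\int_y^1m_1(s)\,ds.$$

In the norm $\sup_ye^{\lambda y}\big(\sqrt\lambda\,m_0(y)+m_1(y)\big)$, the linear part thus has norm $O(\lambda^{-1/2})$. For large $\lambda$, the map is a contraction. ∎

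### E. Proof of Theorem 2

*1):* This is Lemma 1, which also gives $\|\tilde w(t)\|_{\mathcal H}\lesssim\rho_e$ on every fixed bounded interval.

*2) and 3):* The triangular system

$$\dot{\tilde X}=(A-L_xC)\tilde X,\qquad \dot{\tilde d}=(A_d-L_dq)\tilde d-L_dp\tilde X$$

shows that $\tilde X$, $\tilde d$, and their derivatives are $\lesssim\rho_e$. By part 1) of Lemma 3, $\|\tilde u\|_{H^1}\lesssim\rho_e$. Hence $\tilde E_i:=E_i[\tilde w]\lesssim\rho_e$.

Put $a(t)=\tilde\xi(0,t)$ and $\beta(x,t)=a(t+\varepsilon_2x)$. Then $a\in H^1_{\rm loc}$ and $\partial_2\beta=0$. Define

$$\begin{aligned}
\eta^*&=\tilde\eta-\int_0^x\phi(x,y)\beta(y,t)\,dy,\\
\xi^*&=\tilde\xi-\beta-\int_0^x\psi(x,y)\beta(y,t)\,dy,\\
z^*&=\tilde z-\int_0^1M(y)\beta(y,t)\,dy.
\end{aligned}$$

Integration by parts and (16) give

$$\begin{aligned}
\partial_1\int_0^x\phi\beta\,dy&=c_1\beta+\int_0^xW_1\beta\,dy-\frac{\varepsilon_1}{\varepsilon_2}\phi(x,0)a,\\
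\partial_2\int_0^x\psi\beta\,dy&=\int_0^xW_2\beta\,dy-\psi(x,0)a,\\
\frac d{dt}\int_0^1M\beta\,dy&=\Big(\bar c_1+\frac{L_z}{q_0}\Big)\beta(1,t)+\int_0^1\big(c_0M+\bar c_1\psi(1,y)\big)\beta\,dy-\Gamma^za.
\end{aligned}$$

By (17), the last term in each line equals the corresponding term in the error system. By Fubini's theorem, the other terms on the right of the first two lines are $\mathcal V_1$ and $\mathcal V_2$ evaluated at $(\tilde\eta-\eta^*,\tilde\xi-\xi^*)$. Subtracting, and using the boundary condition for $\psi$, we obtain

$$\partial_1\eta^*=\mathcal V_1[\eta^*,\xi^*]+\tilde E_1,\quad \partial_2\xi^*=\mathcal V_2[\eta^*,\xi^*]+\tilde E_2,\quad \eta^*(0,t)=\xi^*(0,t)=0,\tag{E.1}$$

$$\dot z^*=c_0z^*+\bar c_1\xi^*(1,t)-\frac{L_z}{q_0}\beta(1,t),\qquad \beta(1,t)=q_0z^*-\xi^*(1,t)-q_1\eta^*(1,t).\tag{E.2}$$

Lemma 2 applied to (E.1) gives $\eta^*,\xi^*\lesssim\rho_e$. Then (E.2) reads $\dot z^*\approx(c_0-L_z)z^*$ and $a(t+\varepsilon_2)\approx q_0z^*$. Thus $z^*,a,\beta\lesssim\rho_e$, and therefore $\tilde z,\tilde\eta,\tilde\xi\lesssim\rho_e$.

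Part 2) of Lemma 3 now applies. Since $\tilde\eta(0,t)=0$, we have $\tilde\eta_x(0,t)\approx0$. Following the characteristics of $\partial_1$ gives Property 3, and $\tilde\eta_x\lesssim\rho_e$ for $t>\varepsilon_1$. For such $t$,

$$\tilde\xi_t(1,t)=q_0\dot{\tilde z}-q_1\tilde\eta_t(1,t)\lesssim\rho_e.$$

Following the characteristics of $\partial_2$ gives $\tilde\xi_x\lesssim\rho_e$ for $t>\varepsilon_1+\varepsilon_2$. Together with (10), this proves Property 2. ∎
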